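\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\DeclareMathOperator\tr{Tr}
\DeclareMathOperator\Ent{Ent}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\KL{KL}
\DeclareMathOperator\Hel{Hel}
\DeclareMathOperator\Reg{Reg}
\DeclareMathOperator\Err{Err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathsf{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Minimax regret of $q$-learning]{Minimax regret of $q$-learning without a critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

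\begin{abstract}
We determine, up to logarithmic factors, the dimension-free minimax regret of reinforcement learning for drift-controlled diffusions when the only prior information is a class of $N$ candidates for the optimal $q$-function. For finitely many actions, and a $q$-function that is $\frac12$-H\"older in time along the state process, the regret over $n$ episodes at temperature $\gamma\in[0,1]$ is
\[
\min\big\{n^{3/4}(\log N)^{1/4},\ \gamma^{-1}(n\log N)^{1/2}\big\}.
\]
Smaller H\"older exponents are also covered. The upper bound uses no value function approximation and no stability assumption on the learning dynamics. For log-linear policies on a compact action set at a fixed temperature, we also obtain $\sqrt n$ regret, up to logarithms, from a reweighted form of the martingale loss algorithm.
\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning (RL) in continuous time aims to control a diffusion process whose coefficients are unknown. Wang, Zariphopoulou and Zhou \cite{WZZ20} modeled exploration in this setting by randomized controls and an entropy bonus, weighted by a temperature $\gamma$. Jia and Zhou \cite{JZ22,JZ23} then developed a model-free theory around the (little) $q$-function, which is the instantaneous advantage of an action. The optimal policy is the Gibbs measure of the optimal $q$-function $q^*$, so $q^*$ is all that a learner ultimately needs.

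Tang and Zhou \cite{TZ24} gave the first regret analysis of $q$-learning for general nonlinear problems. Assuming that the mean field of the stochastic approximation is stable and dissipative, they obtained a bound of order $n^{3/4}$, up to logarithms, for Lipschitz parametrizations at a fixed temperature. Their bound for the original, unregularized problem has an additional term linear in $n$. They asked when the stability assumptions hold and whether the rate is optimal. They also conjectured that the constant grows as $\gamma\downarrow0$, which would force a tradeoff in choosing the temperature.

One feature of their bound for the learned policies is that it involves the approximation error of $q^*$, but not that of the value function (the critic). The purpose of this paper is to find out exactly what can be achieved from a model of $q^*$ alone. Suppose that $q^*$ lies in a given class of size $N$ and is $\frac\alpha2$-H\"older in time along the state process. Put
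\begin{equation}\label{eq:rate}
\eps_\star:=\Big(\frac{\log N}{n}\Big)^{\frac{\alpha}{2+2\alpha}},
\qquad
\rho_\gamma(\eps):=\frac{\eps^2}{\eps\vee\gamma}\quad(\rho_\gamma(0):=0).
\end{equation}
We prove the following, with all rates up to logarithmic factors.
\begin{itemize}[itemsep=3pt]
\item No learner can guarantee a regret below $n\rho_\gamma(\eps_\star)$ in all state dimensions, however fine its time grid (Theorem \ref{thm:lower}).
\item For finitely many actions, this regret is attained at every $\gamma\in[0,1]$ (Theorem \ref{thm:upper}).
\item For log-linear policies on a compact action set and fixed $\gamma>0$, a change of time weight makes the martingale loss algorithm globally dissipative, up to a discretization error. This gives a stochastic approximation with regret $n^{1/(1+\alpha)}$ (Theorem \ref{thm:fixed}).
\end{itemize}
In the Lipschitz case $\alpha=1$, the optimal exponent without a critic is thus $\frac12$ at a fixed temperature and $\frac34$ for the original problem. The cost of lowering the temperature is the factor $1/\gamma$, and the two regimes meet at $\gamma\approx n^{-1/4}$.

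Other guarantees for controlled diffusions rest on more prior information. Regret bounds are known for linear--quadratic problems \cite{BGHZ22,HJZ24} and for linearly parametrized drifts \cite{BHX26}. The model-free methods in \cite{MWZZ26,Mou26,YZYZ26} approximate a value function or its gradient. The closest of these is Mou \cite{Mou26}, who uses ellipticity to obtain regression rates from off-policy data, given classes for both the value and the advantage. Our lower bound shows that the first class cannot be dropped for free. In discrete time, estimating the optimal advantage without the value goes back to Murphy \cite{Mur03} and Robins \cite{Rob04}, and our estimating equations are of Robins' type. Like \cite{CJRX25}, we use only the total reward of an episode; the general bound there needs Bellman completeness and grows with the number of steps. Munos \cite{Mun06} observed that likelihood ratio gradients have exploding variance as the time step vanishes. We show that this obstruction applies to every learner in our setting. To our knowledge, neither the upper nor the lower bound was known.

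The proofs combine Girsanov's theorem, an energy estimate for backward stochastic differential equations (BSDEs), and a maximal inequality. The main new algorithmic idea is to try an apparently bad action rarely, but to hold it for a time proportional to its estimated gap.

Section \ref{sc2} sets up the problem, Section \ref{sc3} proves the lower bound, and Section \ref{sc4} presents and analyzes the algorithms. Section \ref{sc5} concludes.

\section{Background}\label{sc2}

We begin with some notation.
\begin{itemize}[itemsep=3pt]
\item The action set $\A$ has $K\ge2$ elements, and $da$ is the counting measure. In Theorem \ref{thm:fixed}, $\A$ may also be a compact Euclidean set of positive volume $|\A|$.
\item For a density $\pi$ and a function $v$ on $\A$, $\pi(v):=\int v\pi\,da$ and $\Ent(\pi):=-\pi(\log\pi)$.
\item For $\gamma\in(0,1]$, $\Phi_\gamma(v):=\gamma\log\int e^{v/\gamma}da$, and $\Phi_0(v):=\max v$.
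\item We call $v$ \emph{normalized} if $\Phi_\gamma(v)=0$. Its Gibbs policy is $\pi^v:=e^{v/\gamma}$ if $\gamma>0$, and the point mass at its first maximizer if $\gamma=0$. A function of $(t,x,a)$ is normalized if it is so for each $(t,x)$.
\item $d_{TV}$, $\KL$ and $\Hel$ are the total variation distance, the relative entropy and the Hellinger distance, with $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2\wedge\KL(P|P')$.
\end{itemize}
The function $\Phi_\gamma$ is convex with subgradient $\pi^v$ at a normalized $v$. So for normalized $v$ and $q$,
\begin{equation}\label{eq:convex}
\pi^q(v-q)\le0\le\pi^v(v-q),
\end{equation}
and the right side equals $\gamma\KL(\pi^v|\pi^q)$ if $\gamma>0$. If $\A$ is finite, then $v\le0$ and $\pi^v(|v|)=\gamma\Ent(\pi^v)\le\gamma\log K$.

\subsection{The control problem and the $q$-function}
We take the horizon to be $1$, without discounting. As in \cite{TZ24}, only the drift is controlled:
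\[
dX_t=\big[b_0(t,X_t)+\sigma(t,X_t)u(t,X_t,a_t)\big]dt+\sigma(t,X_t)dW_t,\qquad X_0=x_0\in\mathbb R^d.
\]
We use the weak formulation. Under a reference measure, $B$ is a Brownian motion, and we assume that $dX=b_0\,dt+\sigma\,dB$ has a unique strong solution. A control changes the measure by the stochastic exponential of $\int u(t,X_t,a_t)\,dB_t$, and $W=B-\int u\,dt$. The filtration $(\mathcal F_t)$ includes all randomization used up to and including time $t$. The return of an episode is
\[
R:=\int_0^1r(t,X_t,a_t)\,dt+h(X_1).
\]
All coefficients are measurable and locally bounded. The optimal value function $J^*$ at temperature $\gamma$ solves the Hamilton--Jacobi--Bellman equation
\begin{equation}\label{eq:HJB}
\Phi_\gamma\big(q^*(t,x,\cdot)\big)=0,\qquad J^*(1,\cdot)=h,
\end{equation}
where the optimal $q$-function is
\[
q^*:=\partial_tJ^*+(b_0+\sigma u)\cdot\nabla J^*+\tfrac12\tr(\sigma\sigma^T\nabla^2J^*)+r .
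\]
The case $\gamma=0$ is the classical control problem.

\begin{assumption}\label{assump}
For some $M\ge1$ and $\alpha\in(0,1]$:
\begin{enumerate}
\item[(i)] $|u|\le M$.
\item[(ii)] Equation \eqref{eq:HJB} has a classical solution, and $|J^*(0,x_0)|$, $|\sigma^T\nabla J^*|$ and $|q^*|$ are at most $M$.
\item[(iii)] Under every control, for $t\le s$ and every $\mathcal F_t$-measurable action $a$,
\[
\E\big[|q^*(s,X_s,a)-q^*(t,X_t,a)|^2\,\big|\,\mathcal F_t\big]\le M^2(s-t)^\alpha .
\]
\end{enumerate}
\end{assumption}

In the setting of \cite{TZ24} (bounded H\"older coefficients, uniform ellipticity and smooth terminal reward), these conditions follow from Schauder's estimates, with an $M$ that may depend on $d$. Coefficients that are Lipschitz in $x$ and $\frac12$-H\"older in $t$ give $\alpha=1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and $M$.

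By It\^o's formula, under every control,
\begin{equation}\label{eq:ito}
R=J^*(0,x_0)+\int_0^1q^*(t,X_t,a_t)\,dt+\int_0^1(\sigma^T\nabla J^*)(t,X_t)\cdot dW_t .
\end{equation}
This is the martingale property on which $q$-learning is based \cite{JZ23}.

\subsection{Learning and regret}
Policies are executed by discrete sampling, as in \cite{JOZ25,TZ24}. Before each episode the learner chooses a finite time grid, which may be arbitrarily fine. At each grid point it chooses a density on $\A$, draws an action from it, and holds this action until the next grid point. Let $\pi_t$ be the density from which $a_t$ was drawn. All choices may depend on private randomization and on the whole past of the states, actions and rewards.

The \emph{loss} of an episode is
\begin{equation}\label{eq:loss}
J^*(0,x_0)-\E\Big[R+\gamma\int_0^1\Ent(\pi_t)dt\Big]=\E\int_0^1\big[-q^*(t,X_t,a_t)-\gamma\Ent(\pi_t)\big]dt,
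\end{equation}
and $\Reg_n$ is the total loss of $n\ge2$ episodes. It includes the discretization error.

The learner is given a class $\Q$ of at most $N$ normalized measurable functions bounded by $M$, where $N\ge2$. It knows $n,\gamma,M$ and $\alpha$, but no coefficient of the model. The minimax regret is
\[
\mathfrak R(n,N,\gamma):=\sup_{d,\,\Q}\ \inf_{\text{learners}}\ \sup_{\text{models}}\ \Reg_n,
\]
where the last supremum is over the models satisfying Assumption \ref{assump} with $q^*\in\Q$.

\section{A lower bound on the regret}\label{sc3}

In this section we show that the rate in \eqref{eq:rate} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $M\ge2+\log K$, $\gamma\in[0,1]$ and $2n\le N\le\exp(n^{1/3})$. Then
\[
\mathfrak R(n,N,\gamma)\ge c\,(\log n)^{-1/2}\,n\,\rho_\gamma(\eps_\star).
\]
\end{theorem}

We make two remarks before the proof. First, the hard models are multidimensional relatives of the linear example in \cite{TZ24}. The state is observed continuously, the noise is standard Brownian motion, and the rewards are observed exactly. What the learner cannot find is the direction of $\nabla J^*$. Without it, the effects of the actions taken at different times are seen only through their sum. The dimension $d$ is taken large depending on $n$.

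Second, the bound is relevant to parametric families. For $\alpha=1$ and $N=2n$, the proof uses $O(\eps^{-2})$ functions within distance $O(\eps)$ of each other, where $\eps$ is of order $n^{-1/4}$. We can place them on a grid in the unit square and interpolate. So the lower bound $c\min(n^{3/4},\sqrt n/\gamma)$ already holds for two-parameter families with a bounded Lipschitz constant in the parameter.

\subsection{Auxiliary results}
Label the actions by $K$ equally spaced points of $[-1,1]$, including $\pm1$. Let $\Theta(y):=\Phi_\gamma(a\mapsto ay)$, which is even and $1$-Lipschitz. For a continuous $g:[0,1]\to[-1,1]$ and $w\in\mathbb R^d\setminus\{0\}$, consider
\begin{equation}\label{eq:hard}
dX_t=a_t\,g(t)\frac{w}{|w|^2}\,dt+dW_t,\qquad X_0=0,\qquad r=0,\qquad h(x)=w\cdot x .
\end{equation}
Then
\[
J^*(t,x)=w\cdot x+\int_t^1\Theta(g(s))ds,\qquad q^*(t,x,a)=ag(t)-\Theta(g(t)).
\]
In particular, $q^*$ does not depend on $w$. Assumption \ref{assump} holds with $M=2+\log K$ if $\frac12\le|w|\le2$ and $|g(s)-g(t)|\le|s-t|^{\alpha/2}$.

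Collect all the randomness of a learner in a seed. Its choices are then nonanticipating functions of the \emph{record}, which consists of the seed, the paths $X^1,\dots,X^n$ and the returns $R_1,\dots,R_n$. Let $P_g$ be the law of the record in \eqref{eq:hard} when $w\sim\mathcal N(0,I_d/d)$ is drawn once at the start. Let $\widetilde P_g$ be its law when the $X^i$ are standard Brownian motions and
\[
R_i=\int_0^1a^i_t\,g(t)\,dt+Z_i,
\]
where the $Z_i$ are standard normal, and the seed, the $X^i$ and the $Z_i$ are independent.

\begin{lemma}\label{lem:hide}
For fixed $n$, we have $d_{TV}(P_g,\widetilde P_g)\to0$ as $d\to\infty$, uniformly over $g$ and over learners.
\end{lemma}

\begin{proof}
Given $w$, replacing $w/|w|^2$ by $w$ in the drift changes the law by at most $\frac n2(|w|-|w|^{-1})^2$ in relative entropy. This tends to zero in probability, so we may make the replacement. Put
\[
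V:=\sum_i\int_0^1a^i_t\,g(t)\,dX^i_t,\qquad A:=\sum_i\int_0^1(a_t^i\,g(t))^2dt\le n .
\]
Given $w$ and the seed, the paths have density $\exp(w\cdot V-\frac12A|w|^2)$ with respect to Wiener measure. For fixed $(V,A)$, its product with the density of $w$ is
\[
\Xi:=(1+A/d)^{-d/2}\exp\Big(\frac{|V|^2}{2(d+A)}\Big)
\]
times the density of $\mathcal N\big(\frac V{d+A},\frac{I_d}{d+A}\big)$.

Let $d>n$. Integrate over the affine space $\{w:w\cdot X_1^i=R_i\text{ for all }i\}$, on which $V$ and $A$ are constant. We find that, given the seed, the record has density $\Xi\,\mathsf n_\Sigma(R-\mu)$ with respect to Wiener measure times Lebesgue measure. Here $\mathsf n_\Sigma$ is the $\mathcal N(0,\Sigma)$ density on $\mathbb R^n$, and
\[
\Sigma_{ij}=\frac{X_1^i\cdot X_1^j}{d+A},\qquad\mu_i=\frac{X_1^i\cdot V}{d+A}.
\]
Under $\widetilde P_g$ the density is $\mathsf n_I(R-\widetilde\mu)$, where $\widetilde\mu_i=\int a^i_tg(t)dt$.

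We now work under $\widetilde P_g$, and concatenate the paths into one Brownian motion on $[0,n]$. Let $Y,Y'$ be the integrals against it of scalar predictable processes $\beta,\beta'$ bounded by $1$. It\^o's product rule gives $\E(Y\cdot Y'-d\int\beta\beta'dt)^2\le4dn^2$. Hence $\Sigma\to I$, $\mu-\widetilde\mu\to0$ and $|V|^2/d-A\to0$ in probability, uniformly over $g$ and learners. The last limit gives $\Xi\to1$. Since $R-\widetilde\mu$ is standard normal, $dP_g/d\widetilde P_g\to1$ in probability. We conclude by $d_{TV}=\E(1-dP_g/d\widetilde P_g)_+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $p:=\lfloor\log N/\log(2n)\rfloor$, so that $1\le p\le n^{1/(2+\alpha)}$. Let $m\ge2$ be the smallest power of two with $pm\ge(n/p)^{1/(1+\alpha)}$. Then $pm\le2(n/p)^{1/(1+\alpha)}$ and $m^p\le N$. With $\delta:=1/(pm)$ and $\eps:=\frac14\delta^{\alpha/2}$, we have
\begin{equation}\label{eq:par}
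\frac{n\eps^2\delta}{p}\le\frac1{16},\qquad\eps\ge c\,(\log n)^{-1/4}\eps_\star .
\end{equation}

Divide $[0,1]$ into equal intervals $I_1,\dots,I_p$, and each of them into $m$ cells of length $\delta$. On each cell of $I_l$, let $g_{l,j}$ be a symmetric tent of height $\pm\eps$, with signs given by the $j$th row of an $m\times m$ Hadamard matrix. Let $g_{l,j}=0$ outside $I_l$. The $m^p$ functions $g_{\mathbf j}:=\sum_lg_{l,j_l}$ satisfy the H\"older condition above. We take for $\Q$ the corresponding $q$-functions.

Put $\ell(y,\pi):=\Theta(y)-y\sum_aa\pi(a)-\gamma\Ent(\pi)\ge0$, and
\[
Y_{l,j}:=\sum_{i=1}^n\int_{I_l}\ell\big(g_{l,j}(t),\pi_t^i\big)dt .
\]
By \eqref{eq:loss}, the regret in the model $(g_{\mathbf j},w)$ is $\E\sum_lY_{l,j_l}$. For every $\pi$,
\[
\ell(y,\pi)+\ell(-y,\pi)\ge2\big(\Theta(y)-\gamma\log K\big)\ge c\,\rho_\gamma(|y|).
\]
Indeed, $\Theta(y)-\gamma\log K\ge\gamma\log\big(1+\frac2K(\cosh\frac y\gamma-1)\big)$ if $\gamma>0$, and $\Theta(y)=|y|$ if $\gamma=0$.

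For $j\ne j'$, we have $g_{l,j}=-g_{l,j'}$ and $|g_{l,j}|\ge\eps/2$ on a set of measure $1/(4p)$. So $Y_{l,j}+Y_{l,j'}\ge2y_0$, where $y_0:=cn\rho_\gamma(\eps)/p$. The events $E_{l,j}:=\{Y_{l,j}<y_0\}$, $1\le j\le m$, are therefore disjoint.

Fix $l$ and the coordinates of $\mathbf j$ other than the $l$th. Let $\widetilde P_j$ be $\widetilde P_{g_{\mathbf j}}$ with $j_l=j$. Let $\widetilde P_0$ be the law obtained by setting $g=0$ on $I_l$. The $g_{l,j}$ are orthogonal, with squared norm at most $\eps^2/p$. By Bessel's inequality and \eqref{eq:par},
\[
\frac1m\sum_j\KL(\widetilde P_0|\widetilde P_j)=\frac1{2m}\,\widetilde\E_0\sum_{i,j}\Big(\int_{I_l}a^i_t\,g_{l,j}(t)dt\Big)^2\le\frac{n\eps^2}{2mp^2}\le\frac1{32}.
\]
Pinsker's inequality gives $\frac1m\sum_j\widetilde P_j(E_{l,j})\le\frac1m+\frac18\le\frac58$.

Now draw $\mathbf j$ uniformly, and draw $w$ from $\mathcal N(0,I_d/d)$ conditioned on $\frac12\le|w|\le2$. The conditioning event has probability tending to one. By Lemma \ref{lem:hide}, there is a $d$ such that for every learner and every $l$, the event $\{Y_{l,j_l}\ge y_0\}$ has probability at least $\frac14$. The average regret is then at least $py_0/4$, and \eqref{eq:par} completes the proof. \qed

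\section{$q$-learning and regret}\label{sc4}

This section gives the upper bounds. Section \ref{sc41} treats a fixed temperature, where Gibbs sampling explores enough by itself. Section \ref{sc42} treats all temperatures, and the proofs are in Section \ref{sc43}.

Both algorithms use a grid $t_k=k\delta$, $0\le k<H$, with $\delta=1/H$. They look only at the states on the grid and at the total return. We write $L:=\log H$, and $f_k:=f(t_k,X_{t_k},\cdot)$ for a function $f$ of $(t,x,a)$.

\subsection{Fixed temperature}\label{sc41}
Let $\gamma\in(0,1]$, and let $\A$ be finite or compact. Given measurable features $\chi(t,x,a)\in\mathbb R^p$ with $|\chi|\le M$, set
\[
q^\phi:=\phi\cdot\chi-\Phi_\gamma(\phi\cdot\chi),\qquad|\phi|\le1 .
\]
In an episode with parameter $\phi$, draw $a_{t_k}$ from the Gibbs policy of $q_k^\phi$ at every step, and compute
\[
\cH(\phi):=\Big(\sum_ke^{\lambda t_k}\,\partial_\phi q_k^\phi(a_{t_k})\Big)\Big(R-\sum_k\delta\,q_k^\phi(a_{t_k})\Big).
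\]
The score $\partial_\phi q^\phi_k(a_{t_k})$ has conditional mean zero. So, with left-point sums, the $\phi$-increment of the martingale loss algorithm in \cite{JZ23,TZ24} has mean $\delta\,\E\cH(\phi)$ with $t_{k+1}$ in place of $e^{\lambda t_k}$, whatever critic it uses. The exponential weight appears in \cite{KSS20,TZ24} as a device for analyzing policy iteration. Here it is part of the algorithm.

We update the parameter by the online Newton step of \cite{HAK07}. Let $\vartheta:=\delta/L^2$ and $A_0:=\vartheta^{-2}I_p$, and start from any $\phi_1$ in the unit ball. With $\cH_i:=\cH(\phi_i)$ computed from the $i$th episode, set
\begin{equation}\label{eq:ONS}
A_i=A_{i-1}+\cH_i\cH_i^T,\qquad\phi_{i+1}=\mathrm{Proj}_{A_i}\big(\phi_i+\vartheta^{-1}A_i^{-1}\cH_i\big),
\end{equation}
where $\mathrm{Proj}_A$ is the projection onto the unit ball in the norm $|y|_A=(y^TAy)^{1/2}$.

\begin{theorem}\label{thm:fixed}
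Let Assumption \ref{assump} hold, and let $q^*=q^{\phi^*}$ with $|\phi^*|\le1$. There are $\lambda,c,C>0$, depending only on $M$, $\gamma$ and $|\A|$, such that for all $|\phi|\le1$,
\begin{equation}\label{eq:diss}
(\phi-\phi^*)\cdot\E\cH(\phi)\le-c\,\mathcal V(\phi)+C\delta^\alpha,\qquad
\mathcal V(\phi):=\E\sum_k\delta\Var_{\pi^{q_k^\phi}}(q_k^\phi-q_k^*).
\end{equation}
If $n>p$ and $H=\lceil(n/p)^{1/(1+\alpha)}\rceil$, then the algorithm \eqref{eq:ONS} satisfies
\[
\Reg_n\le C(\log n)^3\,p^{\frac\alpha{1+\alpha}}\,n^{\frac1{1+\alpha}}.
\]
\end{theorem}

Inequality \eqref{eq:diss} plays the role of the dissipativity assumed in \cite{TZ24}. It holds on the whole parameter set and needs no nondegeneracy of the features. Its constants, however, deteriorate quickly as $\gamma\downarrow0$, because Gibbs sampling then almost never tries an action that looks bad.

\subsection{All temperatures}\label{sc42}
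Let $\A$ be finite and $\gamma\in[0,1]$. We allow an approximation error, and assume that $|g-q^*|_\infty\le\Delta$ for some $g\in\Q$ and a known $\Delta\ge0$.

\medskip\noindent\emph{Sampling.} Given $v\in\Q$ and $\kappa>0$, we define a scheme $\mathsf S(v,\kappa)$ for one episode. Let $\hat a_k$ be the first maximizer of $v_k$, and put
\begin{equation}\label{eq:m}
m_k(a):=\Big(1+\Big\lfloor\frac{\gamma+|v_k(a)|}{\kappa}\Big\rfloor\Big)\wedge(H-k),\qquad\eta:=\frac1{8K}.
\end{equation}
A \emph{request} specifies an action and a duration $m$. If it is opened at step $k$, it is active at steps $k,\dots,k+m-1$. At each step $k$ we draw one mark $\omega_k$, with fresh randomness, from the following alternatives.
\begin{itemize}[itemsep=3pt]
\item With probability $\frac14$, open a \emph{short request}. It has duration $1$, and its action is drawn from $\pi^{v_k}$.
\item For each $a$, with probability $\eta/m_k(a)^2$ open the \emph{probe} $(a,+)$, a request for $a$. With the same probability open the probe $(a,-)$, a request for $\hat a_k$. Both have duration $m_k(a)$.
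\item Otherwise open nothing, and write $\omega_k=\emptyset$. This has probability at least $\frac12$.
\end{itemize}
At each step we serve the most recently opened active request. If there is none, we draw the action from $\pi^{v_k}$. Thus $\pi_t$ is a point mass while a probe is served, and is the Gibbs policy at all other times.

Let $o(s)$ be the step at which the request served at time $s$ was opened, or the current step if no request is served. Put
\[
I(f):=\int_0^1f_{o(s)}(a_s)\,ds .
\]

\noindent\emph{Comparison.} Given an accuracy $\eps$ and $f,g\in\Q$, define
\begin{equation}\label{eq:zeta}
\zeta^0_k(a):=(f_k-g_k)(a)-(f_k-g_k)(\hat a_k),\qquad
\zeta_k:=\zeta^0_k\,1\big\{|\zeta^0_k|>48M\eps\sqrt{m_k}\big\}.
\end{equation}
Set $\psi_k(\emptyset):=0$ and $\psi_k(a,\pm):=\pm m_k(a)\zeta_k(a)$. On a short request for $a$, let $\psi_k$ equal $(f_k-g_k)(a)-\pi^{v_k}(f_k-g_k)$. The evidence that one episode gives for $f$ against $g$ is
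\[
S^{f,g}:=\Big(\sum_ke^{\lambda t_k}\psi_k(\omega_k)\Big)\Big(R-I\Big(\frac{f+g}2\Big)\Big).
\]
Note that $S^{g,f}=-S^{f,g}$.

\medskip\noindent\emph{The algorithm.} Let $\eps_j:=2^{-j}$, and let $\bar\jmath$ be the largest $j$ with $\eps_j\ge\eps_\star+\Delta$. (If $\eps_\star+\Delta>\frac12$, any learner will do.) Set
\[
H:=\lceil\eps_{\bar\jmath}^{-2/\alpha}\rceil,\qquad\kappa_j:=L^2\rho_\gamma(\eps_j),
\]
and let $\nu$ be the smallest odd integer that is at least $8\log(N/\delta)$. Start with any $v^0\in\Q$, and for $j=0,\dots,\bar\jmath-1$:
\begin{enumerate}[itemsep=3pt]
\item Run $\mathsf S(v^j,\kappa_j)$ for $\nu$ groups of $\lceil L/(\delta\eps_j^2)\rceil$ episodes.
\item Let $\widehat S^{f,g}$ be the median of the $\nu$ group averages of $S^{f,g}$, computed with $\eps=\eps_j$. Choose
\[
v^{j+1}\in\operatorname*{arg\,min}_{g\in\Q}\ \max_{f\in\Q}\ \widehat S^{f,g}.
\]
\end{enumerate}
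Afterwards run $\mathsf S(v^{\bar\jmath},\kappa_{\bar\jmath})$. Stop as soon as $n$ episodes have been played.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{assump} hold. There are $\lambda,C>0$, depending only on $K$ and $M$, such that for every $\gamma\in[0,1]$ the above algorithm satisfies
\[
\Reg_n\le C(\log n)^5\,n\,\rho_\gamma(\eps_\star+\Delta).
\]
\end{theorem}

Together with Theorem \ref{thm:lower}, this gives our main result.

\begin{corollary}\label{coro:main}
Let $M\ge2+\log K$ and $2n\le N\le\exp(n^{1/3})$. For all $\gamma\in[0,1]$ and $\alpha\in(0,1]$,
\[
c\,(\log n)^{-1/2}\le\frac{\mathfrak R(n,N,\gamma)}{n\,\rho_\gamma(\eps_\star)}\le C(\log n)^5 .
\]
\end{corollary}

We add three comments. First, Theorem \ref{thm:upper} applies to infinite classes through nets. A Lipschitz family with $p$ bounded parameters has a $\frac1n$-net with $\log N=O(p\log n)$.

Second, suppose that the learned policies are judged in the original problem. By \eqref{eq:ito} and $q^*\le0$, the value $J^*(0,x_0)$ is at least the classical optimum. So the regret in the original problem is at most $\Reg_n+n\gamma\log K$. For $\alpha=1$ and $\Delta=0$, this is at most of order $\sqrt{n\log N}/\gamma+n\gamma$, up to logarithms. This quantifies, for learning without a critic, the tradeoff anticipated in \cite{TZ24}. The two terms balance at $\gamma=\eps_\star$.

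Third, the design can be explained as follows. An action with estimated gap $G$ is probed for a fraction of time of order $\kappa/G$. This is inverse gap weighting \cite{AL99,FR20}, run in epochs as in \cite{SX22}. The information that the return carries about an action is proportional to this fraction times the holding time. By \eqref{eq:m}, this product does not depend on the gap. Long holds create a bias, but only for actions whose gaps are large enough to tolerate it. Repeating actions to improve exploration or reduce variance is a known practice \cite{DOB21,PKK21}; the new point is to tie the duration to the gap. The selection rule is a median-of-means tournament \cite{LL20,LM20}.

\subsection{Proofs}\label{sc43}
Let $\E_k$ be the conditional expectation given the path up to $t_k$ and the draws before step $k$. Let $\E_k^\omega$ condition also on $\omega_k=\omega$. For processes on the grid and in continuous time, we write respectively
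\[
\|Y\|^2:=\E\sum_k\delta e^{\lambda t_k}|Y_k|^2,\qquad\|Y\|^2:=\E\int_0^1e^{\lambda t}|Y_t|^2dt .
\]
For normalized $v$, put $\cK(v_k):=\pi^{v_k}(v_k-q_k^*)\ge0$.

The first two lemmas serve both theorems. They allow a scheme with no probes, in which case $\A$ may be compact. When $\A$ is not finite, $C$ may also depend on $\gamma$ and $|\A|$.

A request affects the residual $R-I(\bar f)$ in two ways: directly while it is served, and indirectly through the later states. The next lemma shows that the exponential weight makes the second effect small.

\begin{lemma}\label{lem:key}
Let $\bar f$ be bounded, and put $G_s:=q^*(s,X_s,a_s)-\bar f_{o(s)}(a_s)$. Write $m(\omega)$ for the duration of a request, and suppose that $m(\omega)\delta\le\bar\ell\le1$ always. Let $\psi_k$ be bounded functions of $(X_{t_k},\omega_k)$ that vanish on $\{\omega_k=\emptyset\}$ and satisfy
\[
\E_k\big[\psi_k\,1\{m(\omega_k)=m\}\big]=0\quad\text{for every }m.
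\]
Put $\xi:=\sum_ke^{\lambda t_k}\psi_k$ and $\Psi_k:=\E_k[|\psi_k|m(\omega_k)]$. Let $O_k$ be the set of times at which the request opened at step $k$ is served. Then
\[
\Big|\E\big[\xi\,(R-I(\bar f))\big]-\E\sum_ke^{\lambda t_k}\psi_k\int_{O_k}G_s\,ds\Big|\le C_0\big(\lambda^{-1/2}+\bar\ell^{1/2}\big)\|\Psi\|\,\|G\|,
\]
where $C_0$ depends only on $M$.
\end{lemma}

\begin{proof}
Put $F:=\int_0^1G_sds$. We have $\E_k\psi_k=0$, and the increments of the stochastic integral in \eqref{eq:ito} after $t_k$ have mean zero given $\mathcal F_{t_k}$. Hence $\E[\xi(R-I(\bar f))]=\E[\xi F]$.

Let $\mathcal M_t:=\E[F|\mathcal F_t]$, and write $d\langle\mathcal M,W\rangle_t=z_tdt$. The process $Y_t:=\mathcal M_t-\int_0^tG_sds$ vanishes at $t=1$. It\^o's formula for $e^{\lambda t}Y_t^2$ gives the standard BSDE estimate
\begin{equation}\label{eq:energy}
\|z\|^2\le\E\int_0^1e^{\lambda t}d[\mathcal M]_t\le\E\int_0^1e^{\lambda t}(2Y_tG_t-\lambda Y_t^2)dt\le\lambda^{-1}\|G\|^2 .
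\end{equation}

We may suppose that the default Gibbs action is drawn at every step, whether it is used or not. Fix $k$ and a request $\omega$ of duration $m$. Let $O^m$ be the set of times in $[t_k,t_{k+m})$ at which no request opened after step $k$ is active. Then $O_k=O^m$ on $\{\omega_k=\omega\}$.

Change $\omega_k$ from $\emptyset$ to $\omega$, keeping $B$ and all other draws fixed. This changes $a_s$ and $G_s$ only for $s\in O^m$. Moreover, the law of each draw depends only on the current time and state. So by Girsanov's theorem, the law of $B$ and the other draws under $\E_k^\omega$ has a density $\cD_1$ with respect to their law under $\E_k^\emptyset$. Here $\cD$ is the stochastic exponential of $\int\beta\,dW$, where $|\beta|\le2M$ and $\beta$ vanishes outside $[t_k,t_{k+m})$. It follows that
\[
\E_k^\omega F=\E_k^\omega\int_{O_k}G\,ds+\E_k^\emptyset\Big[F-\int_{O^m}G\,ds\Big]+\E_k^\emptyset\Big[(\cD_1-1)\Big(F-\int_{O^m}G\,ds\Big)\Big].
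\]
The second term depends on $\omega$ only through $m$. It therefore disappears when we multiply by $\psi_k$ and average over $\omega$.

For the third term, define the maximal function $z_k^\sharp:=\max_{1\le i\le H-k}(i\delta)^{-1}\int_{t_k}^{t_{k+i}}|z|dt$, and define $G_k^\sharp$ likewise. We have $\E_k^\emptyset\sup_t\cD_t^2\le C$ and $\E_k^\emptyset(\cD_1-1)^2\le Cm\delta$. Also $\E_k^\emptyset\le2\E_k$ on nonnegative variables. Thus
\begin{align*}
\big|\E_k^\emptyset[(\cD_1-1)F]\big|=\Big|\E_k^\emptyset\int_{t_k}^{t_{k+m}}\cD_t\,\beta_t\cdot z_t\,dt\Big|&\le Cm\delta\,\big(\E_k(z_k^\sharp)^2\big)^{1/2},\\
\Big|\E_k^\emptyset\Big[(\cD_1-1)\int_{O^m}G\,ds\Big]\Big|&\le Cm\delta\,\bar\ell^{1/2}\big(\E_k(G_k^\sharp)^2\big)^{1/2}.
\end{align*}
By the Cauchy--Schwarz inequality, the third terms contribute at most $C\|\Psi\|(\|z^\sharp\|+\bar\ell^{1/2}\|G^\sharp\|)$ in total.

The weight is increasing and the averages look forward. So $e^{\lambda t_k/2}z^\sharp_k$ is at most the maximal function of $e^{\lambda t/2}z_t$. The Hardy--Littlewood inequality in $\ell^2$, applied pathwise to the cell averages, gives $\|z^\sharp\|\le C\|z\|$ with an absolute constant. Similarly $\|G^\sharp\|\le C\|G\|$. We conclude by \eqref{eq:energy}.
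\end{proof}

We also record a bound on second moments. Suppose that $|\bar f|\le C$, $|\xi|\le CH^2$ and $H\ge2$. By \eqref{eq:ito}, $R-I(\bar f)$ is a bounded variable plus a continuous martingale with quadratic variation at most $M^2$, so it has Gaussian tails. Splitting according to whether its square exceeds a large multiple of $L$, we get
\begin{equation}\label{eq:second}
\E\big[\xi^2(R-I(\bar f))^2\big]\le CL\,\E\xi^2+C .
\end{equation}

\begin{lemma}\label{lem:step}
If the action at step $k$ is drawn from $\pi^{v_k}$, then the conditional expected contribution of this step to \eqref{eq:loss} is at most $C\delta\big(\cK(v_k)+\rho_\gamma(\delta^{\alpha/2})\big)$.
\end{lemma}

\begin{proof}
Put $\beta_s:=q^*(s,X_s,\cdot)-q_k^*$. Let $\E^a$ be the conditional expectation when $a$ is held during the step. The expected rate of loss at time $s$ is
\[
\cK(v_k)-\int\pi^{v_k}(a)\,\E^a\beta_s(a)\,da .
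\]
By Assumption \ref{assump}-(iii), this is at most $\cK(v_k)+M\delta^{\alpha/2}$.

It remains to bound it by $C(\cK(v_k)+\delta^\alpha/\gamma)$ when $\gamma>0$. Fix an action $a_0$. By Girsanov's theorem, replacing $\E^a$ with $\E^{a_0}$ costs at most $C\delta^{1/2}\delta^{\alpha/2}\le C\delta^\alpha/\gamma$. By Pinsker's inequality, then replacing $\pi^{v_k}$ with $\pi^{q_k^*}$ costs at most
\[
M\delta^{\alpha/2}(2\cK(v_k)/\gamma)^{1/2}\le C(\cK(v_k)+\delta^\alpha/\gamma).
\]
Finally, $q_k^*$ and $q_k^*+\beta_s$ are both normalized. The second derivative of $\Phi_\gamma$ between them is $\gamma^{-1}$ times a variance under a density bounded by $C$. Taylor's formula gives $-\pi^{q_k^*}(\beta_s)\le C\gamma^{-1}\int\beta_s^2da$, and the expectation of the right side is at most $C\delta^\alpha/\gamma$.
\end{proof}

We can now prove the result at a fixed temperature.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
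Let $\er_k:=q_k^\phi-q_k^*$, let $\pi_k$ be the Gibbs policy of $q_k^\phi$, and let $D_k^2:=\Var_{\pi_k}(\er_k)$. All Gibbs densities in the family are comparable up to a factor $C$. Differentiating along the segment from $\phi^*$ to $\phi$ and using \eqref{eq:convex}, we get
\begin{equation}\label{eq:KD}
0\le\pi_k(\er_k)\le(\pi_k-\pi^{q_k^*})(\er_k)\le CD_k^2 .
\end{equation}
As $D_k\le C$, it follows that $\pi_k(\er_k^2)\le CD_k^2$.

We have $(\phi-\phi^*)\cdot\partial_\phi q_k^\phi=\er_k-\pi_k(\er_k)$. Gibbs sampling is the scheme with short requests only. In that scheme, the events $\{\omega_k\ne\emptyset\}$ are independent of the states and actions. So $(\phi-\phi^*)\cdot\E\cH(\phi)=4\E[\xi(R-I(q^\phi))]$, where $\psi_k=\er_k(a)-\pi_k(\er_k)$ on a short request for $a$.

If $\lambda\delta\le1$, then with constants independent of $\lambda$,
\[
\Psi_k\le D_k,\qquad\|G\|\le C\|D\|+Ce^{\lambda/2}\delta^{\alpha/2},\qquad
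\E_k\Big[\psi_k\int_{O_k}G\,ds\Big]\le\frac\delta4\big(-D_k^2+M\delta^{\alpha/2}D_k\big).
\]
Apply Lemma \ref{lem:key} with $\bar\ell=\delta\le\lambda^{-1}$, and fix $\lambda$ large. Young's inequality gives \eqref{eq:diss}. If $\lambda\delta>1$, then \eqref{eq:diss} holds after enlarging $C$.

For the regret we may assume that $L$ exceeds a large constant. Otherwise $n\le Cp$, and the loss of each episode is bounded. Put $y_i:=(\phi_i-\phi^*)\cdot\cH_i$. By \eqref{eq:ONS},
\[
|\phi_{i+1}-\phi^*|_{A_i}^2\le|\phi_i-\phi^*|_{A_{i-1}}^2+y_i^2+2\vartheta^{-1}y_i+\vartheta^{-2}\cH_i^TA_i^{-1}\cH_i .
\]
Since $\cH_i^TA_i^{-1}\cH_i=1-\det A_{i-1}/\det A_i\le\log(\det A_i/\det A_{i-1})$, summation yields
\[
-2\sum_iy_i\le\vartheta\sum_iy_i^2+\vartheta^{-1}\Big[4+p\log\Big(1+\vartheta^2\sum_i|\cH_i|^2\Big)\Big].
\]
We have $\E|\cH_i|^2\le C\delta^{-2}$, and \eqref{eq:second} gives $\vartheta\,\E y_i^2\le CL^{-1}(\E\mathcal V(\phi_i)+\delta)$. Taking expectations and using \eqref{eq:diss} and Jensen's inequality, we obtain
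\[
\sum_i\E\mathcal V(\phi_i)\le Cn\delta^\alpha+CpL^2\delta^{-1}\log n .
\]
By Lemma \ref{lem:step} and \eqref{eq:KD}, the $i$th episode has loss at most $C(\E\mathcal V(\phi_i)+\delta^\alpha)$. The choice of $H$ gives the result.
\end{proof}

We turn to Theorem \ref{thm:upper}. Every episode has loss at most $M$. So we may assume that $L$ exceeds any given constant, since otherwise $\eps_\star+\Delta\ge c$. In the lemmas below, $(\eps,\kappa)$ is any one of the pairs $(\eps_j,\kappa_j)$, $j\le\bar\jmath$. We shall use
\begin{equation}\label{eq:scales}
\delta\le\delta^\alpha\le\eps^2\le\frac\kappa{L^2},\qquad
\eps\Big(1\wedge\sqrt{\frac\kappa\gamma}\Big)\le L\rho_\gamma(\eps),\qquad
m_k(a)\,\delta\le\frac C{L^2}.
\end{equation}

We first introduce a measure of the error at a fixed point $(t,x)$. Write $q=q^*(t,x,\cdot)$ and $\tau:=\gamma+|q|/L$. For a normalized $v$ bounded by $M$, define
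\[
\Lambda(v)^2:=\pi^q\big((v-q)^2\big)+\max_\A\big[(v-q)^2\,1\{|v-q|>\tau\}\big],\qquad\cL(v):=\rho_\gamma(\Lambda(v)).
\]
So small relative errors in large gaps are essentially ignored. The induction over epochs will be carried by
\[
\Err(v,\kappa):=\E\sum_k\delta\,\cL(v_k),\quad\text{computed under }\mathsf S(v,\kappa).
\]

\begin{lemma}\label{lem:point}
\begin{enumerate}
\item[(i)] $|v|\le2(|q|+\gamma+\cL(v))$ and $|q|\le2(|v|+\gamma+\cL(v))$.
\item[(ii)] If $\Lambda(v)<\gamma$, then $\pi^q\le e^2\pi^v+\delta$.
\item[(iii)] $\cK(v)\le C(\cL(v)+\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|v-q|>\tau$ at some action, then $\Lambda(v)>\gamma$, and $|v-q|\le\Lambda(v)=\cL(v)$ at that action. So $|v-q|\le\tau+\cL(v)$ everywhere, which gives (i).

Suppose that $\Lambda(v)<\gamma$. Then $|v-q|\le\tau$, that is, $|\log(\pi^v/\pi^q)|\le1+L^{-1}\log(1/\pi^q)$. Where $\pi^q\ge\delta$, the ratio $\pi^v/\pi^q$ lies in $[e^{-2},e^2]$. Elsewhere $\pi^v\le e^2\delta$. This proves (ii). By \eqref{eq:convex}, $\cK(v)\le(\pi^v-\pi^q)(v-q)$. The actions with $\pi^q\ge\delta$ contribute at most $e^2\Lambda(v)^2/\gamma$ to this sum, and the others at most $C\delta$.

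If $\Lambda(v)\ge\gamma$, then $\cL(v)\ge\gamma$, and (i) gives $\cK(v)\le\pi^v(|q|)\le C(\gamma+\cL(v))\le C\cL(v)$.
\end{proof}

\begin{lemma}\label{lem:cost}
An episode of $\mathsf S(v,\kappa)$ has loss at most $C(\Err(v,\kappa)+\kappa)$. If $\gamma>0$, the expected time spent serving probes is at most $C\kappa/\gamma$.
\end{lemma}

\begin{proof}
The steps at which the action is drawn from $\pi^{v_k}$ are covered by Lemmas \ref{lem:step} and \ref{lem:point}-(iii).

Consider a probe $(a,\pm)$ at step $k$, with action $a'\in\{a,\hat a_k\}$ and duration $m=m_k(a)$. Since $-q^*\ge0$, we may charge it for its whole duration. Taking its probability into account, it contributes at most
\[
\frac{\eta\delta}m\min\big\{M,\ |q_k^*(a')|+M\eps\sqrt m\big\}.
\]
The terms with $m=H-k$ sum to at most $C\delta L\le C\kappa$. In the other terms, $m\ge(\gamma+|v_k(a)|)/\kappa$, and also $|v_k(a')|\le|v_k(a)|$. By Lemma \ref{lem:point}-(i) and \eqref{eq:scales}, each of them is at most $C\delta(\kappa+\cL(v_k))$.

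Similarly, the expected probing time is at most $\E\sum_{k,a}2\eta\delta/m_k(a)\le C(\kappa/\gamma+\delta L)\le C\kappa/\gamma$.
\end{proof}

The tests see only differences between actions, and they discard differences below the threshold in \eqref{eq:zeta}. The next lemma shows that what remains is enough, because all functions are normalized.

From now on, $g\in\Q$ is a fixed function with $|g-q^*|_\infty\le\Delta\le\eps$. For $f\in\Q$ and the scheme $\mathsf S(v,\kappa)$, put
\[
D_k^2:=\Var_{\pi^{v_k}}(f_k-g_k)+\sum_a\zeta_k(a)^2,\qquad
U_k^2:=D_k^2+\eps^2+\frac{\eps^2}\kappa\cL(v_k).
\]

\begin{lemma}\label{lem:ident}
Omitting the index $k$, we have
\[
\Lambda(f)^2+(f-q)^2(\hat a)+\pi^v\big((f-q)^2\big)+\max_\A\frac{(f-q)^2}m\le CU^2 .
\]
\end{lemma}

\begin{proof}
Write $f-q=c_0+\er$, where $c_0:=(f-q)(\hat a)$. Then $|\er-\zeta^0|\le2\eps$. Since $\pi^v(\hat a)\ge1/K$, and by the definition of $\zeta$,
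\begin{equation}\label{eq:id1}
\pi^v(\er^2)\le CU^2,\qquad\er^2\le C(D^2+\eps^2m).
\end{equation}
Put $\theta:=\eps^2/\kappa=(\eps\vee\gamma)/L^2$. By \eqref{eq:m}, $\eps^2m\le\eps^2+\theta(\gamma+|v|)$. Lemma \ref{lem:point}-(i) then gives
\begin{equation}\label{eq:id2}
\er^2\le CU^2+C\theta(\gamma+|q|).
\end{equation}
We claim that
\begin{equation}\label{eq:id3}
\pi^q(\er^2)\le CU^2,\qquad|\er|\le CU+\tau/2 .
\end{equation}
If $\Lambda(v)<\gamma$, the first inequality follows from \eqref{eq:id1}, Lemma \ref{lem:point}-(ii) and $\delta\le\eps^2$. Otherwise $\gamma\le\cL(v)$, and it follows from \eqref{eq:id2} and $\pi^q(|q|)\le\gamma\log K$. The second inequality follows from \eqref{eq:id2}, because $\theta(\gamma+|q|)\le(\eps+\tau)^2/L$ and $L$ is large.

Next we show that $|c_0|\le CU$. Since $f$ is normalized, $c_0=-\Phi_\gamma(q+\er)$. By convexity, $\Phi_\gamma(q+\er)\ge\pi^q(\er)\ge-CU$. If $U\ge\gamma$, then
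\[
\Phi_\gamma(q+\er)\le\gamma\log K+\max_\A(q+CU+\tau/2)\le CU .
\]
If $U<\gamma$, then \eqref{eq:id3} gives $e^{|\er|/\gamma}\le C(\pi^q)^{-1/2}$. Hence
\[
\Phi_\gamma(q+\er)\le\gamma\,\pi^q\big(e^{\er/\gamma}-1\big)\le\pi^q\big(|\er|e^{|\er|/\gamma}\big)\le C\sum_a\pi^q(a)^{1/2}|\er(a)|\le CU .
\]

It follows that $|f-q|\le CU+\tau/2$. So $|f-q|\le2CU$ wherever $|f-q|>\tau$. Together with $|c_0|\le CU$, \eqref{eq:id1} and \eqref{eq:id3}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:test}
There is a constant $\lambda$ such that, if $\Err(v,\kappa)\le\kappa$, then under $\mathsf S(v,\kappa)$ and for all $f\in\Q$,
\[
\E S^{f,g}\le-c\|D\|^2+C\eps^2,\qquad\E(S^{f,g})^2\le CL\delta^{-1}(\|D\|^2+\eps^2).
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:key} with $\bar f=(f+g)/2$ and $\bar\ell=C/L^2$. Its condition on $\psi_k$ holds, and $\Psi_k\le CD_k$. Until $\lambda$ is fixed, the constants do not depend on it, and we take $L$ so large that $e^{\lambda\bar\ell}\le2$. Note that
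\begin{equation}\label{eq:mid}
\big|q^*-\bar f+\tfrac12(f-g)\big|\le\eps .
\end{equation}

We first compute the direct effects $\E_k[\psi_k\int_{O_k}G\,ds]$. A short request is always served. By \eqref{eq:mid} and Assumption \ref{assump}-(iii), the short requests contribute at most
\[
-\tfrac18\delta\Var_{\pi^{v_k}}(f_k-g_k)+C\delta\eps D_k .
\]

Now consider the probes $(a,\pm)$. Put $m=m_k(a)$, and let $\Gamma^\pm:=\E_k^{(a,\pm)}|O_k|$ be their expected service times. A step $i$ within the duration of the probe can be lost in two ways. One is a short request at step $i$. The other is a later probe, opened at step $i-l+1$ for some $l\ge1$ and of duration at least $l$. The probability that step $i$ is lost is therefore at most $\frac14+\sum_{l\ge1}2K\eta\,l^{-2}<\frac23$. With the density bound from the proof of Lemma \ref{lem:key}, we get
\[
\tfrac13m\delta\le\Gamma^\pm\le m\delta,\qquad|\Gamma^+-\Gamma^-|\le C(m\delta)^{3/2}\le Cm\delta/L .
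\]
By Assumption \ref{assump}-(iii), $\E_k^{(a,\pm)}\int_{O_k}G\,ds$ is within $m\delta M\eps\sqrt m$ of $\Gamma^\pm(q_k^*-\bar f_k)(a')$, where $a'$ is the requested action. By Lemma \ref{lem:ident}, $|q_k^*-\bar f_k|(\hat a_k)\le CU_k$. Using \eqref{eq:mid}, the two probes together contribute at most
\[
\eta\delta\Big[-\frac{\zeta_k(a)^2}6+4M\eps\sqrt m\,|\zeta_k(a)|+\frac CL|\zeta_k(a)|U_k\Big]\le-\frac{\eta\delta}{12}\zeta_k(a)^2+\frac{C\delta}LD_kU_k .
\]
The last inequality is the reason for the threshold in \eqref{eq:zeta}.

To bound $\|G\|$, we charge each time $s$ to the step $o(s)$. A Gibbs draw at step $k$ contributes at most $C\delta e^{\lambda t_k}[\pi^{v_k}((f_k-q_k^*)^2)+\eps^2]$ to $\|G\|^2$. A probe contributes at most $C\delta e^{\lambda t_k}m^{-1}[(f_k-q_k^*)^2(a')+\eps^2m]$. By Lemma \ref{lem:ident} and the assumption $\Err(v,\kappa)\le\kappa$,
\begin{equation}\label{eq:U}
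\|G\|\le C\|U\|,\qquad\|U\|^2\le\|D\|^2+2e^\lambda\eps^2 .
\end{equation}
Lemma \ref{lem:key} now gives
\[
\E S^{f,g}\le-c\|D\|^2+Ce^{\lambda/2}\eps\|D\|+C(\lambda^{-1/2}+L^{-1})\|D\|\,\|U\| .
\]
Fix $\lambda$ large, and then take $L$ large. The first claim follows from \eqref{eq:U} and Young's inequality.

For the second claim, note that $|\xi|\le CH^2$ and $\E_k\psi_k^2\le D_k^2$. So $\E\xi^2\le C\|D\|^2/\delta$, and we conclude by \eqref{eq:second} and $\delta\le\eps^2$.
\end{proof}

The last lemma transfers an estimate from one epoch to the next.

\begin{lemma}\label{lem:change}
Let $P$ and $P'$ be the laws of $B$ under $\mathsf S(v,\kappa_j)$ and $\mathsf S(f,\kappa_{j+1})$, with expectations $\E$ and $\E'$. For every nonnegative function $F$ of $B$,
\[
\E'F\le4\,\E F+C(\E F^2)^{1/2}\Hel(P,P').
\]
If $\gamma>0$, then
\[
\Hel^2(P,P')\le\frac C\gamma\Big(\kappa_j+\E\sum_k\delta\big(\cL(v_k)+\cL(f_k)\big)\Big).
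\]
\end{lemma}

\begin{proof}
We use the innovation theorem \cite[Chapter 7]{LS01}. If $dB=u_tdt+dW$ with $u$ bounded, then in its own filtration $B$ has drift $\bar u_t=\E[u_t|\mathcal F_t^B]$, and its density with respect to Wiener measure is the stochastic exponential of $\int\bar u\,dB$. So the density process $\cD$ of $P'$ with respect to $P$ is a continuous stochastic exponential, with integrand bounded by $2M$.

Let $E:=\{\sup_t\cD_t\ge4\}$. Doob's inequality for the submartingale $(\sqrt\cD-1)^2$ gives $P(E)\le\Hel^2(P,P')$. Stopping when $\cD$ reaches $4$ gives $\E[\cD_1^2;E]\le16e^{4M^2}P(E)$. Since $\E'F\le4\E F+\E[\cD_1F;E]$, the first claim follows.

For $t\in[t_k,t_{k+1})$, put $u_t^v:=\pi^{v_k}(u(t,X_t,\cdot))$, and define $u^f$ likewise. Let $Q$ be the law under which $B$ has drift $u^f$. Then
\[
\Hel^2(P,P')\le2\KL(P|Q)+2\KL(P'|Q)=\E\int_0^1|\bar u-u^f|^2dt+\E'\int_0^1|\bar u'-u^f|^2dt .
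\]
Condition on everything known just before the action of step $k$ is drawn from $\pi_t$. Let $\widetilde\pi_t$ be the conditional law of this action given also $B$ on $[t_k,t]$. By Girsanov's theorem, the conditional mutual information between the action and this piece of path is at most $2M^2\delta$. Pinsker's inequality gives $\E|\widetilde\pi_t-\pi_t|_1^2\le4M^2\delta$, where $|\cdot|_1$ is the $\ell^1$-norm.

Moreover, $\pi_t=\pi^{v_k}$ unless a probe is served. The difference $\bar u_t-u_t^v$ is the conditional mean of $(\widetilde\pi_t-\pi^{v_k})(u(t,X_t,\cdot))$ given $\mathcal F_t^B$. By Jensen's inequality and Lemma \ref{lem:cost},
\[
\E\int_0^1|\bar u-u^v|^2dt\le C(\delta+\kappa_j/\gamma)\le C\kappa_j/\gamma .
\]
The same bound holds for $\E'\int|\bar u'-u^f|^2dt$. Finally, Pinsker's inequality gives $|u^v_t-u^f_t|^2\le C(\cK(v_k)+\cK(f_k))/\gamma$, and we conclude by Lemma \ref{lem:point}-(iii).
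\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call epoch $j$ \emph{good} if $\Err(v^j,\kappa_j)\le\kappa_j$. Epoch $0$ is good, because $\cL\le C\le L^2=\kappa_0$. We show that a good epoch $j<\bar\jmath$ is followed by a good epoch with conditional probability at least $1-\delta$. Write $\eps=\eps_j$.

Fix $f\in\Q$, and write $D^f$ for the corresponding process $D$. By Lemma \ref{lem:test}, a group average of $S^{f,g}$ has standard deviation at most $C\eps(\|D^f\|+\eps)$. By Chebyshev's inequality, it exceeds its mean by more than twice this bound with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-\nu/8}\le\delta/N$. So with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\widehat S^{f,g}\le-c\|D^f\|^2+C\eps^2\qquad\text{for all }f\in\Q .
\end{equation}

Suppose that \eqref{eq:good} holds, and let $f=v^{j+1}$. By antisymmetry and the selection rule,
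\[
c\|D^f\|^2-C\eps^2\le\widehat S^{g,f}\le\max_{f'}\widehat S^{f',f}\le\max_{f'}\widehat S^{f',g}\le C\eps^2 .
\]
By Lemma \ref{lem:ident} and \eqref{eq:U}, we get $\E\sum_k\delta\Lambda(f_k)^2\le C\eps^2$. Here $f$ is held fixed, and the expectation is over a fresh episode of $\mathsf S(v^j,\kappa_j)$.

Thus $F:=\sum_k\delta\cL(f_k)$ satisfies $\E F\le C\rho_\gamma(\eps)$ and $\E F^2\le C\eps^2$. Lemma \ref{lem:change} and \eqref{eq:scales} give
\[
\Err(v^{j+1},\kappa_{j+1})\le C\rho_\gamma(\eps)+C\eps\Big(1\wedge\sqrt{\frac{\kappa_j}\gamma}\Big)\le CL\rho_\gamma(\eps)\le\frac{L^2}4\rho_\gamma(\eps)\le\kappa_{j+1},
\]
since $L$ is large. So epoch $j+1$ is good.

As $\bar\jmath\le L$, some epoch fails to be good with probability at most $L\delta$. By Lemma \ref{lem:cost},
\[
\Reg_n\le C\sum_{j<\bar\jmath}\frac{\nu L}{\delta\eps_j^2}\,\kappa_j+Cn\kappa_{\bar\jmath}+MnL\delta
\le\frac{C\nu L^4}{\delta\,(\eps_{\bar\jmath}\vee\gamma)}+CnL^2\rho_\gamma(\eps_{\bar\jmath}).
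\]
We have $\nu\le CL\log N$. Since $\eps_{\bar\jmath}\ge\eps_\star$, we also have $\delta^{-1}\log N\le2n\eps_{\bar\jmath}^2$ and $L\le C\log n$. Hence $\Reg_n\le C(\log n)^5n\rho_\gamma(\eps_{\bar\jmath})$, and $\eps_{\bar\jmath}<2(\eps_\star+\Delta)$ completes the proof.
\end{proof}

\section{Conclusion}\label{sc5}

A model of the optimal $q$-function is enough to learn the optimal control of a drift-controlled diffusion, and we have identified the resulting regret at every temperature, up to logarithms. In the Lipschitz case it is $\sqrt n/\gamma$ down to $\gamma\approx n^{-1/4}$, and $n^{3/4}$ below that.

Several questions remain. First, the lower bound needs a state dimension that grows with $n$. In a fixed dimension one may estimate $\nabla J^*$ nonparametrically, and the optimal rate could be smaller. Second, the sharp dependence on $\gamma$ is proved only for finite action sets, by an algorithm that compares all pairs of candidates. It would be useful to attain it by a stochastic approximation such as \eqref{eq:ONS}, and to find the right dependence on $K$ and $M$. Finally, our arguments use the equivalence of the path laws under different controls, so controlled volatility needs a different approach.

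\end{document}
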